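# Iteration bounds for the Luc–Phong–Volle method with few variables and many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst-case number of iterations of the duality method of Luc, Phong and Volle for concave problems with a fixed number $n\ge2$ of variables and arbitrarily many objectives. The feasible set lies in a fixed cube and the normalized objectives have bounded derivatives of order $r$. If the method stops at tolerance $\varepsilon$ and cuts at tolerance $\theta\varepsilon$, this number has order $\varepsilon^{-(n-2)/(n-2+2r)}$ for $\theta=0$ and $\varepsilon^{-(n-1)/(n-1+2r)}$ for fixed $0<\theta<1$, up to one logarithmic factor. For $\theta=1$, which is the published algorithm, its order lies between $\varepsilon^{-(n-1)/(2r)}$ and $\varepsilon^{-n}$. The lower bounds hold for every choice of solutions of the scalar problems when $\theta>0$, and for a suitable choice when $\theta=0$.

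**Keywords** Polar set · Multiobjective problem · Iteration complexity · Lower bound

**AMS Subject Classification** 90C29 · 90C60 · 52A27

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $f=(f_1,\dots,f_m)$ have continuous, concave and positive components on $X$. We consider the weak maximization problem

$$\operatorname{WMax} f(x),\qquad x\in X.\tag{VP}$$

Put $q_i=\max_X f_i$ and $A=(f(X)-\mathbb R^m_+)\cap\mathbb R^m_+$. For $\xi\ge0$, the support function of $A$ is $s_A(\xi)=\max_{x\in X}\langle\xi,f(x)\rangle$.

Luc, Phong and Volle [10] enclose the weak efficient set of (VP) by approximating the nonnegative part of the polar of $A$ from outside. We describe their method with a tolerance $\varepsilon>0$ and an additional parameter $\theta\in[0,1]$. Start with $X_1=\emptyset$. At iteration $k$, form the polytope

$$S_k=\{\xi\in\mathbb R^m_+:\ q_i\xi_i\le1\ \text{for all } i,\quad \langle\xi,f(x)\rangle\le1\ \text{for all } x\in X_k\}.$$

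For each vertex $v$ of $S_k$, find a maximizer $x_v$ of $\langle v,f\rangle$ on $X$. Stop if $s_A(v)\le1+\varepsilon$ at all vertices. Otherwise *cut* every vertex with $s_A(v)>1+\theta\varepsilon$, that is, add its maximizer $x_v$ to $X_k$. This gives $X_{k+1}$.

Both extreme values of $\theta$ occur in [10]. The sequence in Theorem 5.4 of that paper has $\theta=0$, while the algorithm in its Section 5.1 has $\theta=1$. As in Comment 3 there, the outcome used for a cut is $f(x_v)$. Comment 4 points out the difficulty of bounding the number of iterations.

For related methods with one cut per iteration, $O(\varepsilon^{-(m-1)/2})$ iterations are known to suffice [4, 9]. The same order was recently proved for a method with batches of cuts [3]. For two objectives the method is essentially the chord rule, analyzed in [6, 11]. These results concern a fixed $m$. We know of no published estimate for this method in terms of the number of variables alone.

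Fix integers $n\ge2$, $r\ge1$ and a number $L\ge1$. Our hypothesis is

$$X\subseteq[-1,1]^n,\quad f_i\text{ is }C^r\text{ near }X,\quad \|D^rf_i\|\le Lq_i\text{ on }X\quad(i=1,\dots,m).\tag{H}$$

Let $N_\theta(\varepsilon)$ be the supremum of the number of iterations over all $m$, all problems satisfying (H), and all choices of maximizers. Write

$$\gamma_j=\frac{j-1}{j-1+2r}.$$

We prove that, for small $\varepsilon$,

$$
\begin{aligned}
c\,\varepsilon^{-\gamma_{n-1}}&\le N_0(\varepsilon)\le C\varepsilon^{-\gamma_{n-1}}\log(1/\varepsilon),\\
c\,\varepsilon^{-\gamma_n}&\le N_\theta(\varepsilon)\le C\varepsilon^{-\gamma_n}\log(1/\varepsilon)\qquad(0<\theta<1),\\
c\,\varepsilon^{-(n-1)/(2r)}&\le N_1(\varepsilon)\le C\varepsilon^{-n}.
\end{aligned}
$$

Here and below, $c$ and $C$ denote positive constants depending only on $n,r,L,\theta$, and "small" means below such a constant.

Thus the finite termination proved in [10] can be made uniform in the number of objectives, and the best exponent is determined for every $\theta<1$. Using the same tolerance for cutting and stopping costs a power of $1/\varepsilon$. We do not determine the exact exponent in that last case.

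The upper bounds rest on one idea. The method runs simultaneously on every subfamily of the objectives, and a small subfamily already detects a large error. Section 2 estimates the progress on a subfamily. Section 3 approximates an average of convex functions by an average of few of them. Section 4 combines these facts, and Section 5 constructs the examples that give the lower bounds.

## 2 Polar sets and sparse weights

We write $B$ for the Euclidean unit ball, $e_i$ for the coordinate vectors, $\mathbf1$ for the vector of ones, and $\tau=\theta\varepsilon$. Besides the theorems of Carathéodory and Helly, we use John's theorem: a convex body in $\mathbb R^j$ lies between $x+E$ and $x+jE$ for some point $x$ and some ellipsoid $E$ centered at $0$ (see [12]).

Scaling an objective does not affect the method. In Sections 2–4 we therefore assume $q_i=1$ for all $i$.

A *witness of margin $\delta\in(0,1)$* at iteration $k$ is a vector $\xi\in(1-\delta)S_k$ with $s_A(\xi)=1$. Its *size* is the number of its nonzero coordinates, which is at least two. If the method does not stop at iteration $k$, a multiple of some vertex is a witness of margin $\varepsilon/(1+\varepsilon)$.

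Our first lemma is a polar form of the classical reduction to $n+1$ objectives (see [13]).

**Lemma 2.1** *Let $\xi\ge0$ and $s_A(\xi)=\langle\xi,f(x^*)\rangle=1$ with $x^*\in X$. Then $\xi$ is a finite convex combination of vectors $w_l\in[0,1]^m$, each having at most $n+1$ nonzero coordinates and satisfying $s_A(w_l)=\langle w_l,f(x^*)\rangle=1$.*

*Proof* Let $D$ be the convex hull of the vectors $w\ge0$ with $s_A(w)\le1$ and at most $n+1$ nonzero coordinates. It is a compact subset of $[0,1]^m$, and it is preserved when coordinates are replaced by zero. If $\xi\notin D$, separation therefore gives $y\ge0$ with $\langle\xi,y\rangle>1$ and $\langle w,y\rangle\le1$ on $D$.

Any $n+1$ or fewer of the convex sets $\{x\in X:f_i(x)\ge y_i\}$ intersect. Otherwise, separation in the corresponding coordinates would give $w\in D$ with $\langle w,y\rangle>1$. By Helly's theorem all these sets intersect. Hence $y\in A$, contrary to $s_A(\xi)=1$.

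So $\xi\in D$. Pairing a representation of $\xi$ with $f(x^*)$ gives the stated equalities for the terms of positive weight. □

The next proof uses the pyramids behind the first mixed volume of a polytope [12], with an added weight. In the plane it reduces to an area argument of the kind used for the chord rule [6].

**Proposition 2.2** *If at iteration $k$ there is a witness of size $d$ and margin $\tau+\eta$, where $\eta>0$, then $k\le2d\log_2(8d/\eta)$.*

*Proof* Let $I$ be the support of the witness. We project $A$ onto $\mathbb R^I=\mathbb R^d$ and replace each $S_j$ by its face $S_j\cap\mathbb R^I$, keeping the notation. The vertices of this face are treated by the method. Let $y_v\in A$ be the projection of $f(x_v)$. Set

$$a=1+\tau,\qquad K=A-\mathbb R_+\mathbf1,\qquad G_j(y)=\max_{v\in S_j}\langle v,y\rangle,\qquad U_j=\{y\in K:G_j(y)>a\}.$$

The function $D(y)=\max\{t:y+t\mathbf1\in A\}$ is nonnegative and concave on $K$. Let $\mu$ be the measure on $K$ with density $D^{d-1}$. We claim that

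$$\mu(U_{j+1})\le\tfrac12\mu(U_j)\qquad(j<k).\tag{2.1}$$

For a vertex $v$ of $S_j$ with $s_A(v)>a$, put $F_v=\{z\in K:\langle v,z\rangle=G_j(z)=a\}$. Moving in the direction $-\mathbf1$ shows that every point of $U_j$ equals $z+t\mathbf1$, with $z$ in one of these sets and $0<t\le D(z)$. Consequently

$$\mu(U_j)\le\frac1d\sum_v\frac{\langle v,\mathbf1\rangle}{\|v\|}\int_{F_v}D^d.\tag{2.2}$$

The pyramid $\Pi_v=\{(1-t)z+ty_v:z\in F_v,\ 0<t<1\}$ lies in $U_j\setminus U_{j+1}$. We have $D((1-t)z+ty_v)\ge(1-t)D(z)$ and $s_A(v)-a\ge\langle v,\mathbf1\rangle D(z)$. Hence

$$\mu(\Pi_v)\ge\frac{s_A(v)-a}{(2d-1)\|v\|}\int_{F_v}D^{d-1}\ge\frac{\langle v,\mathbf1\rangle}{(2d-1)\|v\|}\int_{F_v}D^d.\tag{2.3}$$

Suppose that $(1-t)z+ty_v=(1-t')z'+t'y_{v'}$ is a common point of two pyramids. Pairing with $v$ gives $t\le t'$, and pairing with $v'$ gives $t'\le t$. Equality then forces $\langle v,z'\rangle=\langle v',z'\rangle=a$. Thus distinct pyramids meet in a null set, and (2.1) follows from (2.2) and (2.3).

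Let $K_1=A-[0,1]\mathbf1$. Since $D\le1$ on $U_1$, we have $U_1\subseteq K_1$ and $\mu(U_1)\le\operatorname{vol}K_1$.

The witness supplies $v\in S_k\subseteq[0,1]^d$ and $y\in A$ with $\langle v,y\rangle\ge a+\eta$. Put $t=\eta/(8d)$. On the set

$$(1-t)\Big(y-\frac{\eta}{2d}\mathbf1\Big)+tK_1$$

we have $D\ge t$ and $\langle v,\cdot\rangle\ge(1-t)(a+\eta/2)-td>a$. Therefore $\mu(U_k)\ge t^{2d-1}\operatorname{vol}K_1$. By (2.1), $2^{k-1}\le t^{1-2d}$, which implies the assertion. □

## 3 Sparse averages of convex functions

We need a standard interpolation inequality. Let $K\subseteq\mathbb R^j$ be convex with $B\subseteq K\subseteq jB$, where $j\le n$, and let $\|D^r\phi\|\le C$ on $K$. Then

$$\|\nabla\phi\|\le \frac{C}{\rho}\Big(\max_K|\phi|+\rho^r\Big)\quad\text{on }K\qquad(0<\rho\le1).\tag{3.1}$$

This is immediate for $r=1$. For $r\ge2$ and $x\in K$, take the Taylor polynomial of degree $r-1$ at $x$ of $y\mapsto\phi(x+\rho(y-x))$. It is bounded on $B$ by $\max_K|\phi|+C\rho^r$, and its gradient at $x$ is $\rho\nabla\phi(x)$. Equivalence of norms on polynomials gives (3.1).

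The following lemma is a version of known bounds for coverings by Macbeath regions or Hilbert balls [1, 5]. We include a proof, which uses the nearest point map as in Dudley [7].

**Lemma 3.1** *Let $2\le j\le n$, let $K\subseteq jB$ be a convex body in $\mathbb R^j$, and let $0<\rho,\eta\le1$. Then $K$ has a partition into at most $C\eta^{-j}\rho^{-(j-1)/2}$ cells such that every convex function $\psi:K\to[0,1]$ with Lipschitz constant at most $1/\rho$ oscillates by at most $\eta$ on each cell.*

*Proof* Put $K'=K+\rho B$. For unit vectors $u$, let $\ell_u(x)=\rho+s_{K'}(u)-\langle u,x\rangle$. Define a metric on $K'$ by

$$d(x,x')=\max_{\|u\|=1}|\log\ell_u(x)-\log\ell_u(x')|.$$

The formula $\min_{y\in K}(\psi(y)+\|x-y\|/\rho)$ extends $\psi$ to a convex function with values in $[0,3]$ on $K+2\rho B$. If $d(x,x')=t$, then $x'=e^{-t}x+(1-e^{-t})z$ for some $z\in K+2\rho B$. Thus $|\psi(x)-\psi(x')|\le3d(x,x')$.

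Let $P_x$ be the polar of $K+2\rho B-x$, and let $\nu$ be the measure on $K'$ with density

$$\int_{\|u\|=1}\ell_u(x)^{-j}\,du=j\operatorname{vol}P_x.$$

Fix $x\in K$, and let $E$ be the ellipsoid given by John's theorem for $P_x$. Since $0\in P_x$, we have $P_x\subseteq2jE$. On $x+\frac{\eta}{4j}E^\circ$, every ratio $\ell_u/\ell_u(x)$ therefore lies in $[1-\eta/2,1+\eta/2]$. This set is contained in $K'$ and in the $d$-ball of radius $\eta$ about $x$, and the density on it is at least $c\operatorname{vol}E$. So that ball has measure at least $c\eta^j$.

By taking a maximal $(\eta/6)$-separated subset of $K$, we see that it remains to prove

$$\nu(K')\le C\rho^{-(j-1)/2}.\tag{3.2}$$

For $t\le1/8$, consider the pairs $(x,v)$ with $x\in K'$, $1\le\|v\|\le2$ and $s_{K'}(v)-\langle v,x\rangle\le2t$. Let $w=x+v$, and let $y$ be the point of $K'$ nearest to $w$. Then

$$2t\ge\langle v,y-x\rangle=\langle w-y,y-x\rangle+\|y-x\|^2,$$

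and both terms on the right are nonnegative. In particular $\|w-y\|\ge1/2$. For fixed $w$, the point $x$ is thus confined to a ball of radius $\sqrt{2t}$ and a slab of width $4t$. As $w$ is bounded, these pairs have volume at most $Ct^{(j+1)/2}$.

It follows that the pairs $(x,u)$ with $x\in K'$, $\|u\|=1$ and $\ell_u(x)\le\rho+t$ have measure at most $Ct^{(j+1)/2}$. For $t>1/8$ this is trivial. Hence

$$\nu(K')\le C\int_0^\infty t^{(j+1)/2}(\rho+t)^{-j-1}\,dt,$$

which gives (3.2). □

We now combine sampling by sensitivities, due to Langberg and Schulman [8], with the alteration method [2] at all scales. Constants may also depend on $\kappa$.

**Proposition 3.2** *Let $Y\subseteq nB$ be compact and convex, of dimension at most $j$, where $1\le j\le n$. Let $0<\kappa,\delta<1$. Suppose that we are given a finite probability vector $(\lambda_l)$ and*

(a) *nonnegative convex $C^r$ functions $\phi_l$ on $Y$ with $\|D^r\phi_l\|\le C$, all at most $\kappa\delta$ at a common point $x_0$;*

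(b) *vectors $a_l\in\mathbb R^p_+$, where $p\le4n+5$, with $\sum\lambda_la_l\ge\delta\mathbf1$.*

*Then there is a probability vector $\hat\lambda$ with at most $C\delta^{-\gamma_j}$ nonzero coordinates such that $\sum\hat\lambda_la_l\ge\kappa\delta\mathbf1$, and $\sum\hat\lambda_l\phi_l\ge\kappa\delta$ wherever $\sum\lambda_l\phi_l\ge\delta$.*

*Proof* Put $F=\sum\lambda_l\phi_l$, $K=\{F\le\delta\}$ and $Z=\{F=\delta\}$. By convexity along segments starting at $x_0$, it suffices to prove the last inequality on $Z$. Scale down the coordinates of the $a_l$ so that their means equal $\delta$. We regard them as the values of $\phi_l$ at $p$ extra points adjoined to $Z$.

If $\dim K\le1$, then $Z$ has at most $p+2$ points, and Carathéodory's theorem applies. Otherwise, since $\gamma_j$ increases with $j$, we may assume $\dim K=j\ge2$. An affine change gives $B\subseteq K\subseteq jB$. Since $K$ is bounded, the derivative bounds grow by at most a constant factor. Define

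$$\rho=\delta^{2/(j-1+2r)},\qquad s=\rho^{-(j-1)/2}=\delta^{-\gamma_j},\qquad \sigma_l=s\delta+\max_{K\cup Z}\phi_l,\qquad\psi_l=\phi_l/\sigma_l.$$

As $\rho^r=s\delta$, (3.1) and Lemma 3.1 give, for each $\eta\le1$, a partition of $K\cup Z$ into at most $Cs\eta^{-j}$ cells on which all the $\psi_l$ oscillate by at most $\eta$.

Take $\eta=1/2$ and choose one point $z$ in each cell. Then $\sigma_l/2\le s\delta+\sum_z\phi_l(z)$, so

$$s\delta\le\Sigma:=\sum_l\lambda_l\sigma_l\le Cs\delta.$$

Put $\pi_l=\lambda_l\sigma_l/\Sigma$ and $\mu=\delta/\Sigma$. We have $\sum\pi_l\psi_l=\mu$ on $Z$ and $c/s\le\mu\le1/s$.

Choose $\alpha\in(0,1)$ so small that $\beta=1-\alpha$ satisfies $(\beta^3-\alpha)/(1+\alpha)\ge\kappa$. Draw a list of $M=\lceil\Lambda/\mu\rceil$ independent indices with distribution $\pi$, where the constant $\Lambda\ge1$ is fixed below.

Set $t_i=\beta^i$ and $p_i=\alpha\mu t_i^{-1/2}/2$. For each $i\ge1$ use the partition with $\eta=t_{i-1}-t_i$, and for each of its cells $E$ put

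$$J=J(i,E)=\{l:\psi_l\ge t_i\text{ on }E\}.$$

Let $Q$ be the number of drawn entries in $J$, and let $\Delta=M(\beta\pi(J)-p_i)-Q$. If $\Delta>0$, append $\lceil\Delta\rceil$ copies of an element of $J$ to the list.

The number appended for this cell is at most $\alpha^{-1}e^{\alpha\Delta}$. Also $\mathbb Ee^{-\alpha Q}\le e^{-\alpha\beta M\pi(J)}$, because $1-e^{-\alpha}\ge\alpha\beta$. The total number $R$ of appended entries therefore satisfies

$$\mathbb ER\le Cs\sum_{i\ge1}t_i^{-j}\exp(-\alpha^2t_i^{-1/2}/2)\le Cs,$$

with $C$ independent of $\Lambda$.

Give each entry $l$ the weight $\Sigma/(M\sigma_l)\le C/M$, and let $W$ be the total weight. The drawn entries have expected total weight $1$. Thus $\mathbb E(W+R/M)\le1+C/\Lambda\le1+\alpha$ for a suitable $\Lambda$. Fix an outcome with $W+R/M\le1+\alpha$. Its list has at most $3M\le Cs$ entries.

Let $z\in Z$, and let $E$ be its cell at level $i$. Every $l$ with $\psi_l(z)\ge t_{i-1}$ belongs to $J(i,E)$. Hence

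$$\sum_{l\text{ in the list}}\psi_l(z)\ge M\sum_{i\ge1}(t_i-t_{i+1})\big(\beta\,\pi\{l:\psi_l(z)\ge t_{i-1}\}-p_i\big)\ge M\mu(\beta^3-\alpha).$$

The last step uses $\sum_{i:\,t_{i-1}\le u}(t_i-t_{i+1})\ge\beta^2u$ for $u\in[0,1]$, and $\sum_i(t_i-t_{i+1})t_i^{-1/2}\le2$. So the weighted sum of the $\phi_l(z)$ is at least $(\beta^3-\alpha)\delta$. Dividing the weights by $W$ gives $\hat\lambda$. □

## 4 Convergence

Assume (H). By John's theorem we may suppose that $B\subseteq X\subseteq nB$ in the affine hull of $X$. Then $\|D^rf_i\|\le C$, and by (3.1) each $f_i$ is $C$-Lipschitz.

We first attach the data of Proposition 3.2 to a witness $\xi$ of margin $\delta\le1/2$ at iteration $k$. Write $\xi=\sum\lambda_lw_l$ as in Lemma 2.1, and put

$$\phi_l=1-\langle w_l,f\rangle.$$

These functions are nonnegative, convex and $C$-Lipschitz. They vanish at $x^*$ and satisfy $\|D^r\phi_l\|\le C$.

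Next we group the indices $1,\dots,m$. Start with singletons, and merge two groups whenever both have $\xi$-mass at most $1/4$. Since $\sum\xi_i\le n+1$, we end with at most $4n+5$ groups, each of mass at most $1-\delta$. Let $a_l$ have the coordinate $1-\max_{i\in G}w_{l,i}$ for each group $G$. Then

$$\sum\lambda_la_l\ge\delta\mathbf1,\qquad \sum\lambda_l\phi_l\ge\delta\quad\text{on }X_k.\tag{4.1}$$

Conversely, if a probability vector $\hat\lambda$ satisfies (4.1) with $\delta'$ in place of $\delta$, then $\sum\hat\lambda_lw_l$ is a witness of margin $\delta'$. Proposition 3.2 now yields the following.

**Corollary 4.1** *Let $\dim X\le j$, where $1\le j\le n$, and let $0<\kappa<1$. A witness of margin $\delta\le1/2$ gives, at the same iteration, a witness of margin $\kappa\delta$ and size at most $C\delta^{-\gamma_j}$.*

When $\theta=0$, a much smaller margin is still useful in Proposition 2.2. This allows us to gain one dimension.

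**Proposition 4.2** *Let $\theta=0$, $k\ge2$, and let $\delta$ be small. A witness of margin $\delta$ at iteration $k$ gives a witness of margin $c\delta^{20}$ and size at most $C\delta^{-\gamma_{n-1}}$ at that iteration.*

*Proof* By Corollary 4.1 we may assume $\dim X=n$. The same corollary gives a witness $\xi$ of margin $\delta/2$ whose support $I$ has cardinality $2\le d\le C/\delta$.

The vertex $\sum_{i\in I}e_i$ was cut at the first iteration, so $X_k$ contains a maximizer $\bar x$ of $\sum_{i\in I}f_i$. It follows that

$$\text{no }x\in X\text{ satisfies }f_i(x)\ge1-\delta^3\text{ for all }i\in I.\tag{4.2}$$

Indeed, such a point would give $\sum_{i\in I}(1-f_i(\bar x))\le d\delta^3$. Since $\xi_i\le1$ and $\sum\xi_i\ge1$, we would get $\langle\xi,f(\bar x)\rangle\ge1-C\delta^2$, contrary to the margin of $\xi$.

Put $h=\delta/(16d)$ and $u=\delta^{10}\le h$. On the cube $\xi+[h,2h]^I$, consider the nonnegative second differences

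$$\Delta_i(\xi')=s_A(\xi'+ue_i)+s_A(\xi'-ue_i)-2s_A(\xi'),\qquad i\in I.$$

The slopes of $s_A$ along coordinate lines lie in $[0,1]$. Hence the mean of each $\Delta_i$ is at most $u^2/h$, and we can choose $\xi'$ in the cube with all $\Delta_i(\xi')\le du^2/h$.

We have $1\le s_A(\xi')\le2$, and $\xi'/s_A(\xi')$ is a witness of margin $\delta/3$. Let $\lambda_l,\phi_l,a_l,x^*$ be its data, and put

$$K=\{x\in X:\phi_l(x)\le u^2\text{ for all }l\}.$$

For $x,x'\in K$ and $i\in I$ we have $u(f_i(x)-f_i(x'))\le\Delta_i(\xi')+4u^2$. Thus $f_i$ oscillates by at most $C\delta^7$ on $K$.

Suppose that $K$ contains a ball of radius $\delta^3$. At its center, concavity gives $\|\nabla f_i\|\le C\delta^4$ and hence $f_i\ge1-C\delta^4$ for all $i\in I$. This contradicts (4.2). By John's theorem, all points of $K$ are therefore at distance less than $w=n\delta^3$ from some hyperplane $P$.

Apply Helly's theorem to the sets $\{x\in X:\phi_l(x)\le u^2\}$ together with each closed half-space outside this slab. We obtain a set $J$ of at most $2n$ indices such that

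$$X'=\{x\in X:\phi_l(x)\le u^2\text{ for }l\in J\}$$

lies in the slab.

Let $T$ be $(1-w)$ times the orthogonal projection onto $P$. For $x\in X'$ we have $Tx\in(1-w)X+wB\subseteq X$ and $\|Tx-x\|\le C\delta^3$. Apply Proposition 3.2 on $Y=T(X')$, with $j=n-1$, $\kappa=1/2$, $x_0=Tx^*$, and $\delta/4$ in place of $\delta$. Let $\hat\lambda$ be the resulting vector.

If $x\in X_k\cap X'$, then $\sum\lambda_l\phi_l(Tx)\ge\delta/4$, so $\sum\hat\lambda_l\phi_l(x)\ge\delta/8-C\delta^3\ge u^2$. If $x\in X_k\setminus X'$, then $\phi_l(x)>u^2$ for some $l\in J$. Hence $(\hat\lambda+\sum_{l\in J}e_l)/(1+|J|)$ satisfies (4.1) with margin $u^2/(2n+1)$. □

**Theorem 4.3** *For the class (H), $n\ge2$ and small $\varepsilon$, one has*

(i) $N_0(\varepsilon)\le C\varepsilon^{-\gamma_{n-1}}\log(1/\varepsilon)$;

(ii) $N_\theta(\varepsilon)\le C\varepsilon^{-\gamma_n}\log(1/\varepsilon)$ *for fixed* $0<\theta<1$;

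(iii) $N_1(\varepsilon)\le C\varepsilon^{-n}$.

*Proof* Suppose that the method does not stop at iteration $k\ge2$, and put $\delta=\varepsilon/(1+\varepsilon)$. Assertion (i) follows from Propositions 4.2 and 2.2. For (ii), use Corollary 4.1 with $\kappa=(1+\theta)/2$. Then $\kappa\delta-\theta\varepsilon\ge c\varepsilon$, and Proposition 2.2 applies.

For (iii), choose a cut vertex $v$ at each nonfinal iteration. By Lemma 2.1, the function $\langle v,f\rangle/s_A(v)$ is $C$-Lipschitz. It equals $1$ at $x_v$ and is at most $1-\delta$ at all earlier points. The chosen maximizers are thus $c\varepsilon$-separated in $nB$, so there are at most $C\varepsilon^{-n}$ of them. □

## 5 Lower bounds for problem (VP)

In this section $z$ denotes the last coordinate of $x$, $a^\pm=\pm e_n$, and $g=6\varepsilon$. We no longer normalize the $q_i$. Our examples have $N+1$ objectives, indexed from zero:

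$$f_l=1-\frac z2-\phi_l\quad(0\le l<N),\qquad f_N=1+\frac z4,\tag{5.1}$$

where the $\phi_l$ are small nonnegative convex functions. A weight that is not a multiple of $e_N$ is a positive multiple of $(\lambda,2+4p)$, with $\lambda$ a probability vector and $p\ge-1/2$. Its scalar objective is the same multiple of

$$3+4p+pz-\Phi,\qquad\Phi=\sum_l\lambda_l\phi_l.\tag{5.2}$$

For a unit vector $u$ and a small $\sigma>0$, define the convex $C^r$ function

$$\beta_u(x)=\Big(1-\frac{1-\langle u,x\rangle}{\rho}\Big)_+^{r+1},\qquad \rho=(4(r+1)!\,\sigma)^{1/r}.\tag{5.3}$$

It equals $1$ at $u$. On $B$ it vanishes beyond distance $\sqrt{2\rho}$ from $u$, and $\sigma\|D^r\beta_u\|\le1/4$. Centers at mutual distance at least $3\sqrt\rho$ therefore give disjoint supports in $B$.

### 5.1 Positive cutting tolerance

**Theorem 5.1** *Let $n\ge2$, fix $0<\theta\le1$, and let $\varepsilon$ be small. There is a problem satisfying (H) on which every run of the method takes more than $m$ iterations, where*

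$$m\ge c\,\varepsilon^{-\gamma_n}\quad\text{if }\theta<1,\qquad m\ge c\,\varepsilon^{-(n-1)/(2r)}\quad\text{if }\theta=1.$$

*Proof* **The construction.** Put

$$b=\frac{3\tau}{1+\tau},\qquad\zeta=\frac\theta{100},\qquad\sigma=\begin{cases}Ng&\text{if }\theta<1,\\ g&\text{if }\theta=1.\end{cases}$$

Choose points $x_1,\dots,x_N$ in the band $|z|\le\zeta$ of the unit sphere, at mutual distance at least $3\sqrt\rho$. This is possible when $N\le c\sigma^{-(n-1)/(2r)}$. We may therefore take $N$ of the order stated for $m$, and then $\sigma\to0$ as $\varepsilon\to0$. Let

$$X=\operatorname{co}\{a^+,a^-,x_1,\dots,x_N\}.$$

Put $\omega(t)=(t-2\zeta)_+/(1-2\zeta)$. Let $\chi$ be its convolution with a smooth even probability density supported in $[-\zeta,\zeta]$. Then $\chi$ is convex, $\chi\ge\omega$, $\chi(1)=1$, and $\chi(t)=0$ for $t\le\zeta$. Each of the functions $\chi(z),\chi(-z),\beta_{x_1},\dots,\beta_{x_N}$ equals $1$ at one vertex of $X$ and vanishes at the others.

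For $0\le\eta\le b/4$ and $0\le l<N$, put

$$\ell_l(x)=\eta^{N-l}(1-\langle x_{l+1},x\rangle).$$

Thus $0\le\ell_l\le b/2$ on $X$. Let $\phi_l$ be $\ell_l$ plus the nonnegative combination of $\chi(z),\chi(-z),\beta_{x_1},\dots,\beta_{x_l}$ determined by $\phi_0(a^\pm)=g$ and, for $l\ge1$, by

$$\phi_l(a^\pm)=\phi_l(x_1)=\dots=\phi_l(x_{l-1})=b,\qquad\phi_l(x_l)=\sigma.$$

For $j>l$ we have $\phi_l(x_j)=\ell_l(x_j)\le b/2$. A positive value of $\eta$ will be fixed at the end. For small $\varepsilon$ we have $0\le\phi_l\le\sigma<1/2$ and $\|D^r\phi_l\|\le1/2$ on $X$. So the objectives (5.1) are positive and concave, and (H) holds.

A point of $X$ with $z\ge2\zeta$ has weight at least $\omega(z)$ on $a^+$ in any representation by vertices. Hence $\ell_l(x)\ge\omega(z)\ell_l(a^+)$, and similarly for $a^-$. Writing $\Phi(a)$ for the common value $\Phi(a^\pm)$, we obtain

$$pz-\Phi(x)\le|p||z|-\Phi(a)\omega(|z|)\le\max\{2\zeta|p|,\ |p|-\Phi(a)\}.\tag{5.4}$$

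If $|p|\ge1/5$, the middle expression increases strictly with $|z|$. The unique maximizer of (5.2) is then $a^+$ or $a^-$, according to the sign of $p$. In particular, $q_l=3/2-\phi_l(a^-)$ for $l<N$, while $q_N=5/4$.

**The first two iterations.** Vertices with at most one nonzero coordinate are never cut. Every other vertex of $S_1$ has $p\le-1/5$ and $s_A(v)\ge8/5$. Hence $X_2=\{a^-\}$.

The vertices of $S_2$ with more than one nonzero coordinate are

$$\frac45e_N+\frac{2}{5q_l}e_l\qquad(l<N).$$

They have $p=(q_l-1)/2\ge1/5$ and $s_A(v)>11/10$. Hence $X_3=\{a^-,a^+\}$. From now on the constraints $q_i\xi_i\le1$ are redundant.

**At most one vertex is cut.** Suppose that $0\le k<N$ and

$$X_{k+3}=\{a^-,a^+,x_1,\dots,x_k\}.\tag{5.5}$$

Let $v$ be a vertex of $S_{k+3}$ with $s_A(v)>1+\tau$, represented as in (5.2). Let $t$ and $t^*$ be the maxima of $pz-\Phi$ on $X_{k+3}$ and on $X$, respectively. Then

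$$3+4p+t^*>(1+\tau)(3+4p+t).$$

In particular $t^*>t\ge|p|-\Phi(a)$, so (5.4) gives $t^*\le2\zeta|p|$. Since $4\tau\le\zeta$ for small $\varepsilon$, it follows that

$$t<-b+3\zeta|p|.\tag{5.6}$$

As $\Phi(a)=b+(g-b)\lambda_0$, we deduce that $|p|<2g\lambda_0$. Thus $\lambda_0>0$ and $v_N>0$.

If $\lambda_j=0$ for some $1\le j\le k$, evaluation at $x_j$ gives $t\ge-\zeta|p|-b+b\lambda_0/2$. With (5.6), this yields $b<16\zeta g<\tau$, which is false.

So the coordinates $0,\dots,k$ and $N$ of $v$ are positive. Only $N+1$ constraints can now be active: the $k+2$ constraints from (5.5) and the remaining $N-1-k$ sign constraints. Since $v$ is a vertex in $\mathbb R^{N+1}$, all of them are active and they determine $v$ uniquely.

**This vertex exists and produces $x_{k+1}$.** Start with $\lambda^{(0)}=e_0$ and $h_0=g$, and write $\Phi_k=\sum_l\lambda^{(k)}_l\phi_l$. For $k\ge1$ put $\lambda^{(k)}=(1-s_k)\lambda^{(k-1)}+s_ke_k$, where $s_k$ and $h_k$ solve

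$$h_k=(1-s_k)h_{k-1}+s_kb=(1-s_k)\Phi_{k-1}(x_k)+s_k\sigma.\tag{5.7}$$

Inductively, $\Phi_{k-1}(x_k)<b<h_{k-1}$ and $b<\sigma$ give a unique $s_k\in(0,1)$, and $h_k>b$. The function $\Phi_k$ equals $h_k$ on the set (5.5). Hence

$$v^{(k)}=(\lambda^{(k)},2)/(3-h_k)$$

belongs to $S_{k+3}$ and satisfies the above $N+1$ equations. All these quantities are continuous in $\eta$.

At $\eta=0$ we have $s_A(v^{(k)})=3/(3-h_k)$. If $\theta=1$, this exceeds $1+\varepsilon$ because $h_k>b$. If $\theta<1$, then (5.7) gives $1/h_k\le1/h_{k-1}+1/\sigma$. Thus $h_k\ge g/2=3\varepsilon$, with the same conclusion.

These finitely many strict inequalities persist for small $\eta>0$. By convexity, some vertex of $S_{k+3}$ has support value above $1+\varepsilon$. By the preceding step it is $v^{(k)}$.

Finally, $\Phi_k\ge\sum_{l\le k}\lambda_l^{(k)}\ell_l$ on $X$, with equality at $x_{k+1}$. After division by $\eta^{N-k}$, this affine minorant tends, as $\eta\to0$, to a positive multiple of $1-\langle x_{k+1},\cdot\rangle$. Since $X$ is a polytope, $x_{k+1}$ is the unique minimizer of $\Phi_k$ for all small $\eta>0$.

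Fix one such $\eta$ for all $k<N$. Then (5.5) holds by induction, and the method does not stop during its first $N+2$ iterations. □

### 5.2 Zero cutting tolerance

**Theorem 5.2** *For the class (H) and small $\varepsilon$, one has $N_0(\varepsilon)\ge c\,\varepsilon^{-\gamma_{n-1}}$ if $n\ge3$, and $N_0(\varepsilon)\ge c\log(1/\varepsilon)$ if $n=2$.*

*Proof* Let $n\ge3$. Write $x=(u,z)$ and take $X=\{\|u\|\le1,\ |z|\le1\}$. With $\sigma=Ng$ in (5.3), choose unit vectors $u_0,\dots,u_{N-1}\in\mathbb R^{n-1}$ at mutual distance at least $3\sqrt\rho$. We may take $N=\lfloor c\,\varepsilon^{-\gamma_{n-1}}\rfloor$. Use (5.1) with

$$\phi_l(u,z)=gz^2+\sigma\beta_{u_l}(u).$$

Then (H) holds. For $|p|\ge1/5$, one of $a^\pm$ maximizes (5.2), according to the sign of $p$. The first two iterations can therefore proceed as in Theorem 5.1, after which the constraints $q_i\xi_i\le1$ are redundant.

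Suppose that $2k+2\le N$ and that all points of $X_{k+3}\setminus\{a^\pm\}$ have $u\in\{u_0,\dots,u_{2k-1}\}$. The vector

$$\frac1{3-g}\Big(\frac1N,\dots,\frac1N,2\Big)$$

belongs to $S_{k+3}$ and has support value $3/(3-g)>1+\varepsilon$. So the method does not stop.

The objectives $f_{2k},\dots,f_{N-1}$ agree on $X_{k+3}$. A vertex $v$ has at most one positive coordinate among these indices, since otherwise weight could be transferred in both directions. Thus $\sum_{l<N}v_l\beta_{u_l}$ vanishes at $u_{2k}$ or at $u_{2k+1}$. The scalar problem separates in $u$ and $z$, so we may choose a maximizer with that value of $u$. By induction, this run takes at least $N/2$ iterations.

For $n=2$, use (5.1) on $X=[-1,1]^2$ with $N=1$ and $\phi_0=z^2/10$. The polygon $S_k$ has at most $|X_k|+4$ vertices, so $|X_k|\le2^{k+1}$.

For $|p|\le1/10$, the objective (5.2) falls short of its maximum by $(z-5p)^2/10$. For its weight $\xi=(1,2+4p)$, both numbers $q_i\xi_i$ fall short of that maximum by at least $2/5$. At termination, each value $5p$ must therefore be within $C\sqrt\varepsilon$ of the last coordinate of a point of $X_k$. Hence $2^{k+1}\ge c\,\varepsilon^{-1/2}$. □

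### 5.3 Comments

1. For two variables and $r=1$, the worst-case number of iterations has order $\log(1/\varepsilon)$ when $\theta=0$. It has order $\varepsilon^{-1/3}$, up to a logarithm, when $0<\theta<1$, and order at least $\varepsilon^{-1/2}$ when $\theta=1$. With three or more variables, no finite order of smoothness in (H) gives a logarithmic bound uniformly in $m$ and in the choice of maximizers, even for $\theta=0$.

2. Cutting at $\varepsilon/2$ leaves the stopping test of [10] unchanged and gives $o(1/\varepsilon)$ iterations for every fixed $n$. For the published rule and $r=1$, the exponent grows linearly with $n$. These statements count iterations, not the scalar problems solved within them.

3. The number of objectives in the examples with a positive exponent grows as $\varepsilon$ decreases. For $\theta<1$, Proposition 2.2 shows that it is the least possible up to a logarithmic factor.

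4. For $\theta=1$, a bound uniform in $m$ is impossible without a hypothesis such as (H). The particular value of $\rho$ in Theorem 5.1 served only to bound the derivatives. Letting $\rho\to0$ gives, for $n=2$ and one fixed small $\varepsilon$, problems that need more than $m$ iterations for arbitrarily large $m$.

5. Three questions remain open here. The first is the exact exponent for $\theta=1$. The second is whether the logarithm in Theorem 4.3 is needed, apart from the case $n=2$, $\theta=0$. The third is whether the lower bound for $\theta=0$, $n\ge3$ can be obtained for every choice of maximizers.
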